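# Rigidity of Minimum-norm Selection by Deterministic Methods for Variational Inequalities in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which solutions of a variational inequality can be singled out by an iterative method. In a separable infinite-dimensional Hilbert space, we admit every deterministic method that learns the operator through its values and whose evaluation points converge. If, on a specified class of smooth convex problems, the limit is a solution that is determined by the solution set and commutes with orthogonal maps, then it is the minimum-norm solution. Without symmetry, a Mosco continuous rule for choosing a solution can be realized on all solvable Lipschitz pseudomonotone problems if and only if it satisfies independence of irrelevant alternatives. For unconstrained Lipschitz monotone problems, dependence on the solution set need not be assumed. A method that converges strongly on all solvable ones, to an orthogonally equivariant solution unaffected by finitely many wrong operator values, must find the minimum-norm solution.

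**Keywords** Minimum-norm solution · Variational inequality problem · Pseudomonotone operator · Solution selection · Resisting oracle

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

In what follows, $H$ is a real, separable, infinite-dimensional Hilbert space, and $\mathcal K$ is the family of its nonempty closed convex subsets. For $C\in\mathcal K$ and $F:H\to H$, the problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Its solution set is written $Sol(C,F)$. For $C=H$ it is the set $\operatorname{zer}F$ of zeros of $F$.

Many methods for (1) descend from that of Korpelevich (1976). The subgradient extragradient method of Censor et al. (2011) iterates the step

$$q=P_C(u-\tau Fu),\qquad \mathcal E_\tau(u)=P_\Pi(u-\tau Fq), \tag{2}$$

where $\Pi=\{x:\langle u-\tau Fu-q,x-q\rangle\le0\}$. When there are several solutions, its weak limit depends in general on the starting point and on $F$. Kraikaew and Saejung (2014) combined (2) with the iteration of Halpern (1967) and obtained, for monotone Lipschitz $F$, the solution nearest to a given anchor. Viscosity methods (Moudafi 2000) and bilevel methods (see Boţ et al. 2026) choose a solution by means of an auxiliary operator.

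Thong et al. (2023) proposed the scheme

$$u_n=(1-\gamma_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad x_{n+1}=\mathcal E_{\tau_n}(u_n), \tag{3}$$

with $\gamma_n\to0$, $\sum\gamma_n=\infty$ and adaptive $\theta_n,\tau_n$. They assumed that (1) is solvable and that $F$ is Lipschitz, pseudomonotone and has the $*$-property, which means that $\|F(\cdot)\|$ is weakly sequentially lower semicontinuous. They proved that $x_n\to P_{Sol(C,F)}(0)$ for all $x_0,x_1$.

Scheme (3) uses no chosen anchor, no auxiliary operator and no coordinates. Its limit forgets the starting points, and retains nothing of the problem except the solution set. This raises a question.

*Could another method with these features find another solution, such as the center of the solution set?*

We study this question for all deterministic methods whose evaluation points converge, with no restriction on memory or on the update rules. We prove three results.

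- If the weak limit is determined by the solution set and commutes with orthogonal maps, it is the minimum-norm solution (Theorem 3.1). Convergence is required only for certain completely continuous gradients of convex functions.
- A Mosco continuous selection rule is realized by some method exactly when discarding unselected solutions never changes the selected one (Theorem 3.2).
- Suppose that a method converges strongly on all solvable Lipschitz monotone equations, and that its limit commutes with orthogonal maps and survives finitely many wrong values of $F$. Then the limit is the minimum-norm solution (Theorem 4.1). Here the limit is not assumed to be determined by the solution set.

The earlier results known to us identify the limits of particular families of algorithms. Examples are Suzuki (2007) for viscosity schemes, Gunasekar et al. (2018) for gradient and mirror descent on linear models, and He et al. (2025, Theorem 4.1) for convergent Halpern sequences.

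The closest work is axiomatic. Rubinstein and Zhou (1999) characterized the nearest-point rule on convex subsets of Euclidean space by symmetry and the independence of irrelevant alternatives of Nash (1950). The last three claims in our proof of Theorem 3.1 are a variant of their characterization. The new point is that the required instances of Nash's axiom are forced by the existence of an algorithm. To show this we use a resisting oracle in the manner of Nemirovsky and Yudin (1983).

Section 2 contains definitions and auxiliary facts. Section 3 treats limits determined by the solution set, and Sect. 4 treats methods that forget their start. Section 5 examines the hypotheses through examples.

## 2 Preliminaries

An operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. If it is also continuous, $Sol(C,F)$ is closed and convex (Cottle and Yao 1992). An operator $G$ is *$\beta$-cocoercive*, with $\beta>0$, if

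$$\langle Gx-Gy,x-y\rangle\ge\beta\|Gx-Gy\|^2,$$

that is, if $I-2\beta G$ is nonexpansive. An *orthogonal map* is a surjective linear isometry of $H$. All affine functions below are continuous, and $d_S$ is the distance to $S$.

**Lemma 2.1** (Kirszbraun 1934; Valentine 1945) *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Hence the same is true of $\beta$-cocoercive maps.*

**Definition 2.1** A *method* is a sequence of arbitrary maps $\Phi_n:\mathcal K\times H^n\to H$, $n\ge0$. Its *run* on $VI(C,F)$ is the sequence

$$w_n=\Phi_n(C;Fw_0,\dots,Fw_{n-1}).$$

When $C=H$ we speak of the run on $F$.

The run lists all points at which $F$ is evaluated. For (3), with starting points and parameter rules fixed, it is $u_1,q_1,u_2,q_2,\dots$. This run converges to $z=P_{Sol(C,F)}(0)$ together with $x_n$, because $u_n-x_n\to0$, the $\tau_n$ are bounded, and $\|q_n-z\|\le(1+\tau_nL)\|u_n-z\|$ for $L$-Lipschitz $F$.

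**Definition 2.2** A *selection* is a map $\sigma:\mathcal K\to H$ with $\sigma(S)\in S$. It is called

- *equivariant* if $\sigma(US)=U\sigma(S)$ for every orthogonal map $U$;
- *consistent* if $\sigma(S)\in S'\subset S$ implies $\sigma(S')=\sigma(S)$, which is Nash's axiom;
- *stable* if $\sigma(S_k)\to\sigma(S)$ whenever $S_k\to S$ in the sense of Mosco.

Mosco convergence means that each point of $S$ is a strong limit of points $x_k\in S_k$, and that all weak cluster points of sequences $x_k\in S_k$ lie in $S$. For every $u$, the selection $S\mapsto P_S(u)$ is consistent, and it is stable (Mosco 1969).

**Lemma 2.2**

(i) *Every $S\in\mathcal K$ has the form $\{x:m_k(x)\le0\ \forall k\ge0\}$, where the $m_k$ are affine and $\sup_Sm_k<0$.*

(ii) *The closed convex hull of a weakly convergent sequence has empty interior.*

(iii) *Let $K\in\mathcal K$ have empty interior and let $D\subset H$ be countable. Then $(K+v)\cap D=\emptyset$ for a dense set of $v$, and $UK\cap D\subset\{0\}$ for some orthogonal map $U$.*

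*Proof* (i) For each $x\notin S$ there is an affine $m$ with $\sup_Sm<0<m(x)$. Countably many of the open sets $\{m>0\}$ cover $H\setminus S$. If necessary, complete the list with the constant $-1$.

(ii) We may assume that $y_n\rightharpoonup0$ and $\|y_n\|\le1$ for $n\ge1$. If the hull contains a ball of radius $r$, then $\sup_n|\langle v,y_n\rangle|\ge r$ for every unit vector $v$.

Fix an integer $m\ge1$ and put $N_0=0$. Choose successively orthonormal vectors $e_1,\dots,e_m$ and integers $N_1<\dots<N_m$ such that $e_i\perp y_n$ for $n\le N_{i-1}$ and $|\langle e_i,y_n\rangle|\le1/m$ for $n>N_i$. Each $n$ lies in at most one interval $(N_{i-1},N_i]$, so $|\langle\sum_ie_i,y_n\rangle|\le2$. Hence $r\le2/\sqrt m$ for every $m$.

(iii) The set $\bigcup_{d\in D}(d-K)$ is meagre, which gives the first assertion.

The orthogonal maps form a complete metric space in the operator norm. For $d\ne0$ the set $\{U:U^*d\in K\}$ is closed. Suppose it has an interior point $U_0$, and put $x_0=U_0^*d$. Composing $U_0^*$ with small plane rotations shows that $K$ contains a cap $\{x:\|x\|=\|x_0\|,\ \langle x,x_0\rangle>t\}$ with $t<\|x_0\|^2$. The chords of this cap orthogonal to $x_0$ cover the nonempty open set $\{x:\|x\|<\|x_0\|,\ \langle x,x_0\rangle>t\}$, a contradiction. Baire's theorem now gives $U$. □

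Recall that $y=\operatorname{prox}_hw$ minimizes $h+\frac12\|\cdot-w\|^2$ and is characterized by $w-y\in\partial h(y)$.

**Definition 2.3** Let $\Lambda$ be a family of affine functions that contains $0$ and whose set of gradients $\nabla\Lambda$ is relatively compact. If $h=\sup_{\ell\in\Lambda}\ell$ vanishes somewhere, we call $G=I-\operatorname{prox}_h$ a *test operator*.

Such an $h$ is nonnegative, convex and Lipschitz.

**Lemma 2.3** *A test operator $G$ is the $1$-cocoercive gradient of a convex function, and $\operatorname{zer}G=\{h=0\}$. If $w_n\rightharpoonup w$, then $Gw_n\to Gw$. Every $S\in\mathcal K$ is the zero set of a test operator.*

*Proof* The first sentence is standard, since $G$ is the gradient of the Moreau envelope of $h$ (Bauschke and Combettes 2017).

The set $A=\overline{\operatorname{conv}}\,\nabla\Lambda$ is compact, and $h(y+v)\le h(y)+\max_{a\in A}\langle a,v\rangle$. So all subgradients of $h$, and hence all values of $G$, lie in $A$. Along any subsequence on which $Gw_n$ converges in norm,

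$$\|Gw_n-Gw\|^2\le\langle Gw_n-Gw,w_n-w\rangle\to0.$$

By compactness, $Gw_n\to Gw$.

For the last assertion, take $\Lambda=\{0\}\cup\{c_km_k\}$ with $m_k$ from Lemma 2.2(i), $c_k>0$ and $c_k\nabla m_k\to0$. □

In particular, test operators satisfy all the assumptions of Thong et al. (2023, Theorem 3.1), including the $*$-property.

## 3 Main Results

For a method $\Phi$ and a selection $\sigma$ we consider two conditions.

**Condition 1** For every test operator $G$, the run on $G$ converges weakly to $\sigma(\operatorname{zer}G)$.

**Condition 2** The selection $\sigma$ is equivariant.

The first lemma removes solutions without changing a given run.

**Lemma 3.1** *Let $G$ be a test operator with zero set $S$, let $w_n\rightharpoonup p\in S$, and put $y_n=w_n-Gw_n$. Then $y_n\rightharpoonup p$. Suppose that $S'\in\mathcal K$ is a subset of $S$ containing $p$ and every $y_n$ that lies in $S$. Then some test operator $G'$ has zero set $S'$ and satisfies $G'w_n=Gw_n$ for all $n$.*

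*Proof* By Lemma 2.3, $Gw_n\to0$, so $y_n\rightharpoonup p$. Let $m_k$ describe $S'$ as in Lemma 2.2(i). Since $m_k(p)<0$, the set $N_k=\{n:m_k(y_n)>0\}$ is finite. For $n\in N_k$ we have $y_n\notin S'$, hence $y_n\notin S$ and $h(y_n)>0$. We can therefore choose $c_k>0$ with

$$\|c_k\nabla m_k\|\le2^{-k},\qquad c_km_k(y_n)\le h(y_n)\quad\forall n.$$

Put $h'=\max\{h,\sup_kc_km_k\}$. Then $\{h'=0\}=S'$, $h'\ge h$ and $h'(y_n)=h(y_n)$. Thus $y_n$ also minimizes $h'+\frac12\|\cdot-w_n\|^2$, and $G'=I-\operatorname{prox}_{h'}$ is as required. □

Lemma 3.1 cannot remove solutions that the run has visited. The next lemma confines these to a set that depends only on the method. Fix a countable dense set $Q\subset H$ with $0\in Q$, and define the countable set

$$D=\{\Phi_n(H;v_0,\dots,v_{n-1}):n\ge0,\ v_0,\dots,v_{n-1}\in Q\}. \tag{4}$$

**Lemma 3.2** *Let $K\in\mathcal K$ be bounded, let $p\in K$, and let $F:H\to H$ vanish on $K\cap D$. Suppose that the run on $F+G$ converges weakly to $p$ for every test operator $G$ with zero set $K$. Let $T\in\mathcal K$ satisfy*

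$$\{p\}\cup(K\cap D)\subset T\subset K.$$

*Then there is a test operator $G'$ with zero set $T$ such that the run on $F+G'$ converges weakly to $p$.*

*Proof* Let $m_k$ describe $K$ as in Lemma 2.2(i). We construct vectors $g_n$, which determine

$$w_n=\Phi_n(H;Fw_0+g_0,\dots,Fw_{n-1}+g_{n-1}),\qquad y_n=w_n-g_n,$$

together with finite families $\{0\}=\Lambda_0\subset\Lambda_1\subset\cdots$ of affine functions. Writing $J_n=\{i<n:w_i\notin K\}$, we maintain three properties.

(a) Every nonzero $\ell\in\Lambda_n$ satisfies $\sup_K\ell<0$.

(b) For $i<n$ we have $Fw_i+g_i\in Q$, and $g_i=0$ if $w_i\in K$.

(c) For $i\in J_n$, a nonzero $\ell_i\in\Lambda_n$ with gradient $g_i$ is strictly larger at $y_i$ than every other member of $\Lambda_n$. Moreover, $\ell_i=\ell_j$ only if $w_i=w_j$.

Suppose these hold for $n$. By (b), $w_n\in D$. If $w_n\in K$, then $Fw_n=0$ and we put $g_n=0$. If $w_n=w_i$ with $i\in J_n$, we put $g_n=g_i$ and $\ell_n=\ell_i$.

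In the remaining case, define for $\ell\in\Lambda_n$

$$\varphi_\ell(x)=\begin{cases}\sqrt{1+d_K(x)^2}-1&\text{if }\ell=0,\\ \sqrt{1+\|x-y_i\|^2}-1&\text{if }\ell=\ell_i,\ i\in J_n,\\ 1&\text{otherwise.}\end{cases}$$

These functions are convex, differentiable and $1$-Lipschitz. Put $\hat h=\max_{\ell\in\Lambda_n}(\ell+\varepsilon\varphi_\ell)$. By (a), (c) and the boundedness of $K$, we can take $\varepsilon\in(0,2^{-n-1}]$ so small that only the term of $\ell_i$ is active at $y_i$, and only the term of $0$ is active on $K$. Then $\hat h$ has value $\ell_i(y_i)$ and gradient $g_i$ at $y_i$, and it has value and gradient zero on $K$.

Let $y=\operatorname{prox}_{\hat h}w_n$ and $a=w_n-y\in\partial\hat h(y)$. If $y=y_i$ with $i\in J_n$, then $w_n=w_i$. If $y\in K$, then $w_n=y\in K$. Both are excluded, so $\varphi_\ell(y)>0$ for every $\ell$. Hence there is $t$ with

$$\max_{\ell\in\Lambda_n}\ell(y)<t<\hat h(y).$$

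For $g\in H$ let $\ell^g(x)=t+\langle g,x-w_n+g\rangle$. The subgradient inequality gives $\ell^a\le\hat h-(\hat h(y)-t)$. Therefore $g=a$ satisfies

$$\sup_K\ell^g<0,\qquad \ell^g(y_i)<\ell_i(y_i)\ \ (i\in J_n),\qquad \ell^g(w_n-g)>\max_{\ell\in\Lambda_n}\ell(w_n-g). \tag{5}$$

As $K$ is bounded, (5) holds for all $g$ near $a$. Choose such a $g=g_n$ with $Fw_n+g_n\in Q$ and $\|g_n-a\|\le\varepsilon$, and adjoin $\ell_n=\ell^{g_n}$ to the family. The vector $a$ is a convex combination of the gradients of the terms of $\hat h$ active at $y$. So $g_n$ lies within $2^{-n}$ of $\operatorname{conv}\nabla\Lambda_n$.

In all three cases we complete $\Lambda_{n+1}$ by adjoining $c_nm_n$. Here $c_n>0$ is so small that $\|c_n\nabla m_n\|\le2^{-n}$ and $c_nm_n(y_i)<\ell_i(y_i)$ for $i\in J_{n+1}$, which is possible because $\ell_i(y_i)>0$. Properties (a)–(c) are preserved.

Let $\Lambda=\bigcup_n\Lambda_n$. For every $n$, the set $\nabla\Lambda$ lies within $2^{1-n}$ of the compact set $\operatorname{conv}\nabla\Lambda_n$, so it is relatively compact. Thus $h=\sup_{\ell\in\Lambda}\ell$ defines a test operator $G$ with zero set $K$.

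If $w_n\notin K$, then $h(y_n)=\ell_n(y_n)>0$ by (c). Hence $g_n\in\partial h(y_n)$, $Gw_n=g_n$ and $y_n\notin K$. If $w_n\in K$, then $Gw_n=0=g_n$ and $y_n=w_n\in K\cap D\subset T$.

So $\{w_n\}$ is the run on $F+G$, and $w_n\rightharpoonup p$. Lemma 3.1 with $S'=T$ gives a test operator $G'$ with zero set $T$ such that $F+G'$ has the same run. □

**Theorem 3.1** *If a method and a selection $\sigma$ satisfy Conditions 1 and 2, then $\sigma(S)=P_S(0)$ for every $S\in\mathcal K$.*

*Proof* The argument consists of four claims.

**Claim 1.** Let $p=\sigma(S)$ and $y\in S$. If $0\notin S$ or $0\in[p,y]$, then $\sigma([p,y])=p$.

Take a test operator $G$ with zero set $S$. Its run satisfies $w_n\rightharpoonup p$. Let $K$ be the closed convex hull of $p$, $y$ and those $y_n=w_n-Gw_n$ that lie in $S$. By Lemma 3.1, some test operator with zero set $K$ has the same run, so $\sigma(K)=p$.

The set $K$ is bounded, and it has empty interior by Lemma 2.2(ii). Choose an orthogonal map $U$ with $UK\cap D\subset\{0\}$. The assumption on $0$ gives $UK\cap D\subset U[p,y]$, and Condition 2 gives $\sigma(UK)=Up$. Lemma 3.2 with $F=0$ and Condition 1 now yield $\sigma(U[p,y])=Up$. The claim follows from Condition 2.

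**Claim 2.** If $0\in S$, then $\sigma(S)=0$.

Let $p=\sigma(S)$. Claim 1 gives $\sigma([0,p])=p$. Condition 2 with $U=-I$ gives $\sigma([-p,p])=0$, so Claim 1 also gives $\sigma([0,p])=0$.

**Claim 3.** Let $0<\|z\|\le R$ and $B=\{x:\|x\|\le R,\ \langle x,z\rangle\ge\|z\|^2\}$. Then $\sigma(B)=z$.

The orthogonal map that fixes $z$ and equals $-I$ on $z^\perp$ preserves $B$. Hence $\sigma(B)=tz$ with $t\ge1$. Suppose $t>1$, and choose an orthogonal $U$ with $Uz\ne z$ and $t\langle Uz,z\rangle\ge\|z\|^2$. Then $tUz\in B$, $tz\in UB$ and $\sigma(UB)=tUz$. Claim 1, applied to $B$ and to $UB$, shows that $\sigma([tz,tUz])$ equals both endpoints. This is impossible.

**Claim 4.** If $0\notin S$, then $\sigma(S)=P_S(0)$.

Let $p=\sigma(S)$, $z=P_S(0)$ and $R=\|p\|$. Then $p$ lies in the set $B$ of Claim 3. Claim 1 applied to $S$ gives $\sigma([p,z])=p$, and applied to $B$ it gives $\sigma([p,z])=z$. □

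**Remark 3.1** For bounded $S$ the proof uses only bounded sets. The theorem therefore remains true when $\sigma$ and Conditions 1 and 2 are restricted to bounded sets. In particular, no method has runs that converge, even weakly, to the Chebyshev center of $\operatorname{zer}G$ for all test operators $G$ with bounded zero set.

We now drop Condition 2. To realize a selection we use the following conceptual algorithm. It adapts the shrinking projection idea (Takahashi et al. 2008; Ye and He 2015), with the step size of Yang and Liu (2019).

**Algorithm 3.1**

**Initialization:** Choose $\tau_1>0$ and $\mu\in(0,1)$, and put $C_1=C$.

**Step 1.** Compute $x_n=\sigma(C_n)$ and $q_n=P_C(x_n-\tau_nFx_n)$.

**Step 2.** Put $C_{n+1}=\{x\in C_n:\langle Fq_n,x-q_n\rangle\le0\}$ and

$$\tau_{n+1}=\begin{cases}\min\Big\{\tau_n,\ \dfrac{\mu\|x_n-q_n\|}{\|Fx_n-Fq_n\|}\Big\}&\text{if }Fx_n\ne Fq_n,\\ \tau_n&\text{otherwise.}\end{cases}$$

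Increase $n$ by one and return to Step 1.

**Theorem 3.2** *For a stable selection $\sigma$, the following are equivalent.*

(i) *Some method satisfies Condition 1.*

(ii) *$\sigma$ is consistent.*

(iii) *For every solvable $VI(C,F)$ with $F$ Lipschitz and pseudomonotone, the run $x_1,q_1,x_2,q_2,\dots$ of Algorithm 3.1 converges strongly to $\sigma(Sol(C,F))$.*

*Proof* (i)⇒(ii). Let $p=\sigma(S)$ and $y\in S$, and let $\{s_k\}$ be dense in $S$. By Lemma 2.2(iii) there are $v_k\to0$ such that the sets

$$K_k=\operatorname{conv}\{y,s_1,\dots,s_k\}+v_k$$

miss $D$. They converge to $S$ in the sense of Mosco, so $p_k=\sigma(K_k)\to p$. Lemma 3.2 with $F=0$ gives $\sigma([p_k,y+v_k])=p_k$. By stability,

$$\sigma([\sigma(S),y])=\sigma(S)\quad\forall S\in\mathcal K,\ y\in S. \tag{6}$$

If $p\in S'\subset S$ and $p'=\sigma(S')$, then (6) for $S$ and for $S'$ gives $p=\sigma([p,p'])=p'$.

(ii)⇒(iii). Pseudomonotonicity gives $Sol(C,F)\subset C_n$ for all $n$. The sets $C_n$ decrease, so they converge in the sense of Mosco to $C_\infty=\bigcap_nC_n$. Hence $x_n\to x=\sigma(C_\infty)$.

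If $F$ is $L$-Lipschitz, then $\tau_n\downarrow\tau\ge\min\{\tau_1,\mu/L\}$. It follows that $q_n\to q=P_C(x-\tau Fx)$ and $\tau\|Fx-Fq\|\le\mu\|x-q\|$. Since $x\in C_{n+1}$ for all $n$, we also have $\langle Fq,x-q\rangle\le0$. The projection inequality now gives

$$\|x-q\|^2\le\tau\langle Fx,x-q\rangle\le\tau\langle Fx-Fq,x-q\rangle\le\mu\|x-q\|^2.$$

Thus $x=q\in Sol(C,F)\subset C_\infty$, and consistency gives $x=\sigma(Sol(C,F))$.

(iii)⇒(i) follows from Lemma 2.3. □

## 4 Independence of the Starting Points

In this section $C=H$, and the limit may depend on $F$ in any way. Let $\mathcal M$ be the class of monotone Lipschitz operators on $H$ that have a zero.

**Definition 4.1** A method is *self-correcting* on a class of operators if each $F$ in the class has a zero $p(F)$ with the following property. Whenever $w_n=\Phi_n(H;v_0,\dots,v_{n-1})$ for all $n$, and $v_n=Fw_n$ for all but finitely many $n$, we have $w_n\to p(F)$ in norm.

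**Remark 4.1** Finitely many wrong values only put a recursion into a different state. So a recursion is self-correcting if its run converges to the same zero from every state and every initial index. By Thong et al. (2023, Theorem 3.1 and Remark 3.2), scheme (3) is self-correcting on $\mathcal M$.

We need a way to switch off a monotone operator along a segment of zeros.

**Lemma 4.1** *Let $F\in\mathcal M$ vanish on $T=[p,z]$, where $p\ne z$. There are a cocoercive $G$ with zero set $T$ and an operator $\tilde F\in\mathcal M$ such that $\tilde F=F+G$ near $p$ and $\tilde F=G$ near $z$.*

*Proof* After a translation and a dilation of the variable, $p=0$ and $z=4e$ with $\|e\|=1$. Let $L>0$ be a Lipschitz constant of $F$. Let $B$ be the closed ball of radius $1/2$ about $0$, and let $a=-e/2$ and $b=9e/2$. Define

$$G_0x=P_B(x-a)+P_B(x-b)+(x-P_Tx),\qquad \chi(x)=\min\{1,\max\{0,2-\|x\|\}\}.$$

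The operator $G_0$ is a sum of three $1$-cocoercive maps, so it is cocoercive. It vanishes on $T$, and $\langle G_0x,x-P_Tx\rangle\ge d_T(x)^2$. Hence $\operatorname{zer}G_0=T$.

Put $M=64\cdot7^3L$, $G=MG_0$ and $\tilde F=\chi F+G$. Then $\tilde F$ is Lipschitz, vanishes on $T$, and has the required form near $p$ and $z$. It remains to prove monotonicity along each line.

Write a line as $x(t)=c+tv$ with $\|v\|=1$, $c\perp v$ and $\kappa=\langle e,v\rangle\ge0$. The functions

$$\phi(t)=\langle Fx(t),v\rangle,\qquad\psi(t)=\langle G_0x(t),v\rangle$$

are Lipschitz and nondecreasing. Since $\chi$ is $1$-Lipschitz and locally constant outside the shell $1\le\|x\|\le2$, it suffices to show that

$$|\phi(t)|\le M\psi'(t)\quad\text{for almost all $t$ with }1<\|x(t)\|<2. \tag{7}$$

For such $t$ we have $|\phi(t)|\le2L$, and the distances from $x(t)$ to $a$ and $b$ lie in $(1/2,7)$. Let $\delta_a,\delta_b$ be the distances from $a,b$ to the line, and let $\delta=\max\{\delta_a,\delta_b\}$. The first term of $G_0$ contributes $\delta_a^2/(2\|x(t)-a\|^3)$ to $\psi'(t)$, and the second contributes the analogous amount. Hence

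$$M\psi'(t)\ge32L\delta^2. \tag{8}$$

This proves (7) if $\delta\ge1/4$. If $\langle x(t),e\rangle<0$, then $P_T=0$ near $x(t)$, so $\psi'(t)\ge1$ and (7) holds again.

Suppose finally that $\delta<1/4$ and $\langle x(t),e\rangle\ge0$. The projection of $se$ onto the line is $x(s\kappa)$. By convexity of the distance to the line,

$$\|x(s\kappa)-se\|\le\delta\quad(0\le s\le4).$$

In particular $\|c\|\le\delta$ and $4\kappa\ge4-2\delta>7/2$. From $1<\|c\|^2+t^2<4$ and $0\le\langle x(t),e\rangle\le\delta+t\kappa$ we obtain $1/2<t<2$. So $x(t)$ is within $\delta$ of $(t/\kappa)e\in T$, and $\|Fx(t)\|\le L\delta$. Monotonicity of $F$ gives

$$0\le\langle Fx(t),x(t)-se\rangle\le(t-s\kappa)\phi(t)+L\delta^2\quad(s=0,4).$$

Thus $|\phi(t)|\le2L\delta^2$, and (7) follows from (8). □

**Theorem 4.1** *Let a method be self-correcting on $\mathcal M$, and suppose that*

$$p(UFU^{-1})=Up(F)\quad\text{for all $F\in\mathcal M$ and all orthogonal maps }U. \tag{9}$$

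*Then $p(F)=P_{\operatorname{zer}F}(0)$ for every $F\in\mathcal M$.*

*Proof* **Claim 1.** Let $F,F'\in\mathcal M$ agree at $w_n$ for all large $n$, where $\{w_n\}$ is the run on $F$. Then $p(F')=p(F)$. In particular, this holds if $F'=F$ near $p(F)$.

Indeed, apply Definition 4.1 to $F'$ with $v_n=Fw_n$.

**Claim 2.** Let $F\in\mathcal M$, and let $G_0,G_1$ be cocoercive with the same nonempty zero set $T\subset\operatorname{zer}F$. Then $p(F+G_0)=p(F+G_1)$.

Let both operators be $\beta$-cocoercive. For $y\in T$ we have $\langle(F+G_i)x,x-y\rangle\ge\beta\|G_ix\|^2$, so $p_i=p(F+G_i)$ lies in $T$. Suppose $p_0\ne p_1$. We force a run to alternate between these points, as in the diagonal arguments of Gold (1967).

Fix $\beta=\beta_0>\beta_1>\dots>\beta/2$, and put $E_0=G_0$ and $n_0=0$. Assume that we have an index $n_{j-1}$ and a $\beta_{j-1}$-cocoercive $E_{j-1}$ with zero set $T$. Let $w_0,\dots,w_{n_{j-1}}$ begin the run on $F+E_{j-1}$, and let $W$ consist of those of these points that lie outside $T$. Let $i\in\{0,1\}$ have the parity of $j$, and put $T_r=\{y:d_T(y)\le r\}$.

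Take $w\in W$, $g=E_{j-1}w\ne0$ and $y\in T_r$. Then $\|G_iy\|\le r/\beta$ and $\langle G_iy,y-p_0\rangle\ge0$. Therefore

$$\begin{aligned}\langle g-G_iy,w-y\rangle&\ge\langle g,w-P_Ty\rangle+\langle g,P_Ty-y\rangle+\langle G_iy,p_0-w\rangle\\&\ge\beta_{j-1}\|g\|^2-r\|g\|-\frac r\beta\|p_0-w\|.\end{aligned}$$

For small $r>0$, the set $T_r$ misses $W$, and the last expression exceeds $\beta_j(\|g\|+r/\beta)^2$ for each $w\in W$. The map equal to $G_i$ on $T_r$ and to $E_{j-1}$ on $W$ is then $\beta_j$-cocoercive. Extend it to $E_j$ by Lemma 2.1.

The zero set of $E_j$ is convex and meets $T_r$ exactly in $T$, so it equals $T$. The run on $F+E_j$ begins with the same points $w_0,\dots,w_{n_{j-1}}$, and it converges to $p_i$ by Claim 1. Choose $n_j>n_{j-1}$ with $\|w_{n_j}-p_i\|<1/j$.

This produces one sequence $\{w_n\}$. The map that vanishes on $T$ and sends $w_n$ to $E_jw_n$ for $n\le n_j$ is well defined and $\beta/2$-cocoercive. Let $E$ be a cocoercive extension to $H$. Then $F+E\in\mathcal M$, but its run $\{w_n\}$ has both $p_0$ and $p_1$ as cluster points. This is a contradiction.

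**Claim 3.** If $G$ is cocoercive and has a zero, then $p(G)=P_{\operatorname{zer}G}(0)$.

Put $\sigma(S)=p(I-P_S)$. Claim 2 with $F=0$ gives $p(G)=\sigma(\operatorname{zer}G)$, so Condition 1 holds. Condition 2 follows from (9), and Theorem 3.1 applies.

Now fix $F\in\mathcal M$, and write $p=p(F)$, $z=P_{\operatorname{zer}F}(0)$ and $T=[p,z]\subset\operatorname{zer}F$.

**Claim 4.** We have $p(F+G)=p$ for every cocoercive $G$ with zero set $T$.

Let $\{w_n\}$ be the run on $F$, and let $K=\overline{\operatorname{conv}}\,(T\cup\{w_n:n\ge N\})$. Since $w_n\to p$, we can choose $N$ so that $0\in K$ only if $0\in T$. The set $K$ is bounded and has empty interior. By Lemma 2.2(iii), there is an orthogonal $U$ with $UK\cap D\subset UT$. In particular, $F_U=UFU^{-1}$ vanishes on $UK\cap D$.

If a test operator $E$ has zero set $UK$, then $F+U^{-1}EU$ belongs to $\mathcal M$ and agrees with $F$ on $K$. Claim 1 and (9) give $p(F_U+E)=Up$. Lemma 3.2 now provides a test operator $E'$ with zero set $UT$ and $p(F_U+E')=Up$. By (9), the claim holds for $G=U^{-1}E'U$. By Claim 2, it holds for every $G$.

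**Claim 5.** $p=z$.

Otherwise, take $G$ and $\tilde F$ from Lemma 4.1. Since $\tilde F=F+G$ near $p$, Claims 1 and 4 give $p(\tilde F)=p$. Since $\tilde F=G$ near $z=P_T(0)$, Claims 1 and 3 give $p(\tilde F)=z$. This contradiction completes the proof. □

**Remark 4.2** Identity (9) is automatic for a method that starts at the origin and forms linear combinations of earlier vectors, with coefficients depending only on $n$ and on inner products. So no choice of shrinking, inertia, step sizes or memory can make such a method self-correcting on $\mathcal M$ with a limit different from that of (3).

To include pseudomonotone operators, let $\mathcal N$ be the class of Lipschitz operators $F$ that have a zero and satisfy the following two conditions:

- $\langle Fx,x-y\rangle\ge0$ for all $x\in H$ and $y\in\operatorname{zer}F$;
- $x_n\rightharpoonup x$ and $Fx_n\to0$ imply $Fx=0$.

This class contains $\mathcal M$, and also every Lipschitz pseudomonotone operator that has a zero and the $*$-property. For $C=H$, these are the only properties of $F$ that the convergence proof for (3) needs.

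**Corollary 4.1** *If a method is self-correcting on $\mathcal N$ and satisfies (9), then $p(F)=P_{\operatorname{zer}F}(0)$ for every $F\in\mathcal N$.*

*Proof* The set $S=\operatorname{zer}F$ equals $\{y:\langle Fx,x-y\rangle\ge0\ \forall x\}$, as one sees by taking $x=y-tFy$ and letting $t\downarrow0$. Hence $S\in\mathcal K$.

Suppose that $p=p(F)$ differs from $z=P_S(0)$. Take a Lipschitz $\chi:H\to[0,1]$ with bounded support that equals $1$ near $p$ and $0$ near $z$. Put

$$\tilde F=\chi F+(1-\chi)(I-P_S).$$

This operator is Lipschitz and vanishes on $S$. It satisfies $\langle\tilde Fx,x-y\rangle\ge(1-\chi(x))d_S(x)^2$ for $y\in S$.

Let $x_n\rightharpoonup x$ and $\tilde Fx_n\to0$. Along a subsequence, either $d_S(x_n)\to0$, or $\chi(x_n)\to1$ and then $Fx_n\to0$. In both cases $x\in S$. Thus $\operatorname{zer}\tilde F=S$ and $\tilde F\in\mathcal N$.

The argument of Claim 1 above gives $p(\tilde F)=p$. Together with Theorem 4.1, it also gives $p(\tilde F)=p(I-P_S)=z$, a contradiction. □

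## 5 Illustrations

Below, $e_1$ and $e_2$ are orthonormal vectors.

**Example 1** Let $u\ne u'$. By Theorem 3.2, each of the selections $P_S(u)$ and $P_S(u')$ can be realized. In particular, Condition 2 is needed in Theorem 3.1.

Their average $\sigma(S)=\frac12(P_S(u)+P_S(u'))$ is stable but not consistent. Indeed, with $m=(u+u')/2$ we have $\sigma([u,u'])=m$ and $\sigma([m,u'])\ne m$. Hence no method satisfies Condition 1 for this average.

**Example 2** The requirement that the whole run converge cannot be relaxed to allow two cluster points. The selection $\sigma(S)=P_S(2P_S(0))$ is stable and equivariant, and $\sigma([e_1,3e_1])=2e_1$.

In Algorithm 3.1, use the two points $x_n=P_{C_n}(0)$ and $x_n'=P_{C_n}(2x_n)$. Give each its own step size and projected point, and add both cuts to $C_n$. The proof of Theorem 3.2 shows that the limits $P_{C_\infty}(0)$ and $P_{C_\infty}(2P_{C_\infty}(0))$ lie in $S=Sol(C,F)\subset C_\infty$. They are therefore $P_S(0)$ and $\sigma(S)$.

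**Example 3** Stability cannot be omitted from Theorem 3.2. Let $\sigma(S)=P_S(e_1)$ if $0\in S$, and $\sigma(S)=P_S(0)$ otherwise. The value $F0$ decides whether $0$ solves (1), after which Algorithm 3.1 can be run with the appropriate projection. Thus Condition 1 holds. However, $\sigma([0,e_1])=e_1$ and $\sigma([e_1/2,e_1])=e_1/2$, so $\sigma$ is not consistent.

**Example 4** If (3) shrinks toward a point $u$ instead of the origin, its limit is $P_{Sol(C,F)}(u)$.

With $C=H$ and $u=-F0$, the limit satisfies (9). For $F=2(I-P_{[e_1,3e_1]})$ it equals $2e_1$. So self-correction cannot be replaced by convergence in Theorem 4.1.

With $u=P_C(0)$, the limit commutes with orthogonal maps and survives finitely many wrong values. Take $C=\{x:\langle x,e_1\rangle\ge1\}$, $S=[e_1+e_2,2e_1]$ and $F=I-P_S$. The limit is $\frac32e_1+\frac12e_2$, whereas $P_S(0)=e_1+e_2$. So Theorem 4.1 does not extend to constrained problems in which $C$ is known to the method.

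**Example 5** Theorem 3.1 fails on the real line. For a test operator $G$ on $\mathbb R$ with zero set $S$, the sign $s\in\{-1,0,1\}$ of $-G0$ is the sign of $P_S(0)$. One evaluation followed by Algorithm 3.1 therefore realizes the equivariant selection $S\mapsto P_S(s)$.

Our proofs use infinite dimension through Lemma 2.2. We do not know whether Theorems 3.1 and 4.1 hold for methods designed for one fixed space $\mathbb R^d$ with $d\ge2$.
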